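# A Glivenko–Cantelli Theorem for Conditional Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when conditional expectations can be estimated, for every distribution, simultaneously over all σ-algebras that arise by combining events from a given class. The permitted combinations are arbitrary, provided that events may be left out and a separability condition holds. The answer is combinatorial and concerns pairs of points. Consistent estimation is possible if, and only if, the events form a universal Glivenko–Cantelli class and there is no uncountable *star* of pairs. Whenever any estimator succeeds, an explicit plug-in estimator succeeds. For instance, one can condition simultaneously on all grids, however fine, in finitely many fixed features. No estimator can do the same for linear projections in infinitely many directions, and sample splitting does not help. We also prove a dichotomy for a single invariant σ-algebra, such as a tail σ-algebra. Either it is countably generated, or in the worst case no estimator improves on a guess that ignores the data.

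## 1 Introduction

The information on which one conditions is seldom fixed before the data arrive. In a graphical model one selects variables and discretizes them. In reinforcement learning one aggregates states. To calibrate a classifier one learns a score, cuts its range into bins and estimates the label frequency in each bin. In each case the target is $E(f|\mathcal G)$ for a σ-algebra $\mathcal G$ picked from a large collection, and one wants a guarantee that covers the whole collection.

For ordinary probabilities such guarantees come from the theory of Glivenko–Cantelli (GC) classes. Grünewälder (2018) set out to carry this theory over to conditioning, with the goal of controlling errors over combinations of elementary events. He also identified the obstacle: an infinite σ-algebra is never a VC-class. His bounds for Kolmogorov's conditional expectation therefore concern one finite σ-algebra, or one dyadic sequence under a lower bound on the density. This leaves open which combinations of events can be handled, by plug-in estimators or by any others.

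We answer this question. The VC-dimension of the events does not decide it, as half-planes already show. If the half-planes are parallel to the axes, we can condition on all their combinations at once. If we combine only half-planes with a common direction, but let that direction range over an infinite set, then every estimator fails.

The difference becomes visible when a σ-algebra is described by the pairs of points that it separates. Many events that each separate very few pairs may together separate a large share of the pairs. Small changes of the events can then have a large effect on the conditional expectation. We show that, apart from a failure of the ordinary GC property, this is the only obstruction to estimation, and that it always has a simple combinatorial witness.

**Comparison.** For one conditioning variable in $\mathbb R^d$, universal consistency goes back to Stone (1977). Recent kernel methods also address a fixed conditioning variable (Lê, 2026). Lugosi and Nobel (1996), Nobel (1996) and Margot et al. (2021) give sufficient conditions for data-dependent partitions or coverings, which restrict the number or the size of the cells in terms of the sample size. Balsubramani et al. (2019) bound elementary conditional probabilities uniformly over VC-classes, and their bound is informative for events that contain many observations. Our σ-algebras may be infinite and their atoms may contain no observations. Devale et al. (2025) and Holzman et al. (2026) study arbitrary estimators of unconditional probabilities. We know of no earlier necessary and sufficient condition for the conditional problem.

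We rely on van Handel's (2013) characterization of universal GC classes and on the dichotomy of Harrington, Kechris and Louveau (1990). Several other ideas are borrowed. Stars adapt the star number of Hanneke and Yang (2015) from points to pairs. The weak limit argument in Lemma 2.1 is modelled on van Handel's, and its conclusion resembles Talagrand's (1987) criterion for failure of the GC property. Our first lower bound combines Assouad's method with a random singular measure, in the spirit of Devroye and Györfi (1990). The second uses Baire category; topological criteria for consistency go back to Le Cam and Schwartz (1960).

**Contribution.**

1. Theorem 3.1 characterizes the systems of σ-algebras over which conditional expectations, or just Bayes risks, can be estimated uniformly. It shows that the plug-in principle covers all of them.
2. Section 3.2 applies the criterion to grids, linear projections and analytic models, and shows that the failure for real-valued scores survives sample splitting.
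3. Theorem 3.2 determines the invariant σ-algebras for which Kolmogorov's conditional expectation can be estimated at all.

### 1.1 Preliminaries

Let $\mathbb S$ be a standard Borel space and let $S_1,S_2,\dots$ be i.i.d. with law $P$ and empirical measures $P_n$. We write $\mathbf E$ for the expectation over the sample, $\chi A$ for the characteristic function of $A$, and $\|\cdot\|$ for the norm of $\mathcal L^1(P)$. For a family $\mathcal D$ of Borel sets put $E(f|\mathcal D):=E(f|\sigma(\mathcal D))$. The Bayes risk of an event $A$ is
$$L(A|\mathcal D):=P\big[(\chi A-P(A|\mathcal D))^2\big].$$
Regression is the special case in which $\mathbb S=\mathbb X\times[0,1]$, $f(x,y)=y$, and the conditioning events depend on $x$ only.

For finite $\mathcal D$, the plug-in estimator is
$$E_n(f|\mathcal D):=\sum_B\frac{P_n(f\chi B)}{P_n(B)}\,\chi B,$$
where $B$ ranges over the atoms of $\sigma(\mathcal D)$ and $0/0:=0$. A general *estimator* of $P(A|\mathcal D)$ is a sequence of Borel maps $\hat p_n:\mathbb S^n\times\mathbb S\to[0,1]$. It may depend on $A$ and $\mathcal D$ in any way and need not be $\sigma(\mathcal D)$-measurable. An estimator of a Bayes risk is a sequence of Borel maps $\mathbb S^n\to[0,1]$. Convergence to zero of a possibly non-measurable supremum means convergence of a measurable majorant.

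**Empirical Processes.** A class $\mathcal F$ of Borel functions $\mathbb S\to[0,1]$ is *pointwise separable* if each member is the pointwise limit of a sequence from a fixed countable subclass. It is *$P$-GC* if $\|P_n-P\|_{\mathcal F}\to0$ almost surely, and *universally GC* if this holds for all $P$. We identify sets with their characteristic functions. For a pointwise separable class of sets, the following are equivalent (van Handel, 2013, Thm. 1.3):

- The class is universally GC.
- It is totally bounded in $\mathcal L^1(P)$ for every $P$.
- It contains no *σ-independent* sequence, that is, no sequence $(C_j)$ such that every $F\subseteq\mathbb N$ equals $\{j:x\in C_j\}$ for some point $x$.

Let $R_n(\mathcal F)$ be the average of $\sup_{f\in\mathcal F}n^{-1}\sum_i\varepsilon_if(S_i)$ over independent uniform signs $\varepsilon_i$. We use three standard facts about pointwise separable classes (Giné and Nickl, 2016, Ch. 3; Mohri et al., 2018, Thm. 3.3).

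**(R1)** For a class of sets $\mathcal H$ we have $R_n(\{f\chi H:f\in\mathcal F,H\in\mathcal H\})\le R_n(\mathcal F)+R_n(\mathcal H)$. This is the contraction inequality applied to $f\chi H=(f+\chi H-1)_+$.

**(R2)** With probability at least $1-\delta$, $\|P_n-P\|_{\mathcal F}\le2R_n(\mathcal F)+3\sqrt{\log(4/\delta)/(2n)}$.

**(R3)** If $\mathcal F$ is $P$-GC, then $R_n(\mathcal F)\to0$ almost surely and $\mathcal F$ is totally bounded in $\mathcal L^1(P)$.

## 2 Families of Events and Pairs

A *conditioning system* $\mathfrak C$ is a nonempty collection of finite families of Borel sets that is closed under taking subfamilies. It lists the events that may be used together. We write $\mathcal C$ for the class of all events that occur in $\mathfrak C$. A family $\mathcal D$ of any cardinality is *admissible* if all its finite subfamilies belong to $\mathfrak C$.

For example, one may allow all combinations of events from a class $\mathcal C$, or all combinations of at most $k$ events. Another example is the system of *binned scores* of real functions $T_\theta$. Its members are the families $\{\{T_\theta\le t\}:t\in F\}$, with one parameter $\theta$ and a finite set $F$. Each $\sigma(T_\theta)$ is then generated by an admissible family.

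Throughout, we assume that $\mathfrak C$ is *separable*. This means that it contains a countable system $\mathfrak C_0$ such that, for each $\{C_1,\dots,C_k\}\in\mathfrak C$, there are $\{C_1^j,\dots,C_k^j\}\in\mathfrak C_0$ with $\chi C_i^j\to\chi C_i$ pointwise. The assumption is automatic if $\mathcal C$ is countable.

### 2.1 Stars

An event $C$ *splits* a pair $(x,y)\in\mathbb S^2$ if it contains exactly one of the two points. Let $\partial C$ be the set of pairs that $C$ splits, and put
$$\partial\mathcal D:=\bigcup_{C\in\mathcal D}\partial C,\qquad\partial\mathfrak C:=\{\partial\mathcal D:\mathcal D\in\mathfrak C\}.$$
Thus $\partial\mathcal D$ consists of the pairs whose points lie in different atoms of $\sigma(\mathcal D)$.

**Definition.** A set $W\subseteq\mathbb S^2$ is a *star* if, for all distinct $p_1,\dots,p_m\in W$, there is a family $\{C_1,\dots,C_m\}\in\mathfrak C$ such that $C_i$ splits $p_j$ exactly when $i=j$. The system $\mathfrak C$ is *tame* if $\mathcal C$ is universally GC and every star is countable.

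The dyadic intervals in $[0,1)$ form a VC-class. If all their combinations are allowed, however, the pairs $(t,3/4)$ with $t<1/2$ form an uncountable star.

The analytic counterpart of having only countable stars is the following property.

**(S)** For every probability measure $Q$ on $\mathbb S^2$ and every sequence $\mathcal D_j\in\mathfrak C$,
$$\max_{C\in\mathcal D_j}Q(\partial C)\to0\quad\text{implies}\quad Q(\partial\mathcal D_j)\to0 .$$

**Lemma 2.1** (Proof in A.1)**.** *If every star is countable, then (S) holds. Moreover, $\partial\mathfrak C$ is universally GC on $\mathbb S^2$ if, and only if, $\mathcal C$ is universally GC and (S) holds.*

### 2.2 Continuity of Conditioning

Let $d_P(\mathcal D,\mathcal D')$ be the Hausdorff distance between $\mathcal D\cup\{\emptyset\}$ and $\mathcal D'\cup\{\emptyset\}$ for the pseudometric $P(C\Delta C')$. This distance compares generating families. Boylan's (1971) distance compares the σ-algebras themselves, and in that distance finite approximation is generally impossible (Grünewälder, 2018, Sec. 2.3). For $d_P$, finite approximation needs only that $\mathcal C$ be totally bounded. Property (S) makes this weak form of approximation sufficient.

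**Lemma 2.2** (Proof in A.2)**.** *Suppose that $\mathcal C$ is universally GC and (S) holds. For every $P$ and every Borel $f:\mathbb S\to[0,1]$, the map $\mathcal D\mapsto E(f|\mathcal D)$ is uniformly continuous from the admissible families, with the distance $d_P$, to $\mathcal L^1(P)$.*

### 2.3 Systems That Are Not Tame

A star says nothing about the side of $C_i$ on which the other pairs lie. Ramsey's theorem lets us extract a configuration that we control completely. A *unit* $u$ consists of two pairs, the *anchor* $p_{u0}$ and the *switch* $p_{u1}$, with one point of the switch *marked*.

**Lemma 2.3** (Proof in A.3)**.** *If $\mathfrak C$ is not tame, there is an uncountable set $W$ of pairs, each split by an event of $\mathfrak C_0$, with the following property. Given infinite sets $W_1,\dots,W_N\subseteq W$ and $r\ge1$, one can form $r$ units from each $W_a$ so that, for every set $I$ of these $Nr$ units, there are $\mathcal D_I\in\mathfrak C_0$ and $B_I\in\sigma(\mathcal D_I)$ satisfying:*

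**(U1)** *Among the points of the units, $B_I$ contains exactly the marked points of the units in $I$.*

**(U2)** *The points of any one unit that are outside $B_I$ lie in a single atom of $\sigma(\mathcal D_I)$.*

*If, in addition, $\mathcal C$ is universally GC and every member of $\mathfrak C$ is a chain under inclusion, one can also require:*

**(U3)** *When $I$ is the set of all units, no atom contains unmarked points of more than two units.*

## 3 Conditioning

### 3.1 The Characterization

Our estimator thins out the given family of events and then applies the plug-in rule. Let $\mathcal C^\pm$ consist of $\emptyset$, $\mathbb S$, the members of $\mathcal C$ and their complements. Put
$$k_n:=\max\{k\in\{0,\dots,n\}:k^22^kR_n(\mathcal C^\pm)\le1\}.$$
For admissible $\mathcal D$, let $\hat{\mathcal D}_n$ be a subfamily of at most $k_n$ events that minimizes $d_{P_n}(\hat{\mathcal D}_n,\mathcal D)$. A minimizer exists because $d_{P_n}$ takes finitely many values. Any minimizer will do, and for finite $\mathcal D$ we break ties in a fixed order. The estimate is
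$$E_n(f|\hat{\mathcal D}_n).\tag{1}$$
It is linear and positive in $f$, and it is $\sigma(\mathcal D)$-measurable.

**Theorem 3.1** (Proof in B.1 and B.2)**.** *For a separable conditioning system $\mathfrak C$ the following are equivalent.*

1. *$\mathfrak C$ is tame.*
2. *$\partial\mathfrak C$ is universally GC on $\mathbb S^2$.*
3. *$\mathcal C$ is universally GC, and $\mathcal D\mapsto E(f|\mathcal D)$ is uniformly continuous as in Lemma 2.2, for all $P$ and $f$.*
4. *For every $P$ and every pointwise separable $P$-GC class $\mathcal F$ of $[0,1]$-valued functions,*
$$\sup_{f\in\mathcal F}\ \sup_{\mathcal D\text{ admissible}}\|E_n(f|\hat{\mathcal D}_n)-E(f|\mathcal D)\|\to0\quad\text{almost surely.}$$
5. *For every Borel set $A$ there are estimators with $\sup_{\mathcal D\in\mathfrak C}\|\hat p_n^{\mathcal D}-P(A|\mathcal D)\|\to0$ in probability for every $P$.*
6. *For every Borel set $A$ there are estimators with $\sup_{\mathcal D\in\mathfrak C}|\hat L_n^{\mathcal D}-L(A|\mathcal D)|\to0$ in probability for every $P$.*

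*If $\mathfrak C$ is not tame, there is a Borel set $A$ such that every choice of estimators satisfies*
$$\limsup_n\ \mathbf E\sup_{\mathcal D\in\mathfrak C_0}\|\hat p_n^{\mathcal D}-P(A|\mathcal D)\|\ge\frac1{256}\tag{2}$$
*for some $P$. The same bound holds for estimators of the Bayes risks.*

The distribution in (2) does not depend on $n$. In regression terms, the response $\chi A(X)$ is even a known, noiseless function of the covariate.

### 3.2 Conditioning on Features and Scores

**Corollary 3.1** (Proof in B.3)**.** *Let $T_1,\dots,T_d:\mathbb S\to\mathbb R$ be Borel. The system of all finite families of events $\{T_i\le t\}$, $i\le d$, $t\in\mathbb R$, is separable and tame.*

So for every distribution, (1) is consistent simultaneously for all selections of features and all ways of cutting their ranges into intervals, including no discretization at all. When the features are the coordinates of $\mathbb R^d$, these σ-algebras contain every Borel set. The measure $P$ itself cannot be estimated uniformly over them (Devroye and Györfi, 1990), but the conditional expectations can.

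The situation changes when the level sets of a feature move with a parameter.

**Corollary 3.2** (Proof in B.3)**.** *Let $\mathbb S\subseteq\mathbb R^d$ be open, let $\Theta\subseteq\mathbb R^q$ be open and connected, and let $(\theta,x)\mapsto T_\theta(x)\in\mathbb R$ be real analytic. Suppose that $\nabla_xT_\theta(x)$ and $\nabla_xT_{\theta'}(x)$ are linearly independent for some $x,\theta,\theta'$. Then the system of binned scores is separable and has an uncountable star.*

This covers linear and logistic models and sigmoid networks with at least two inputs. Their sublevel sets form VC-classes (Karpinski and Macintyre, 1997). One might hope to escape (2) by choosing the score and its bins first and then estimating from fresh data. The next result rules this out.

**Proposition 3.1** (Proof in B.4)**.** *Suppose that every member of $\mathfrak C$ is a chain, that $\mathcal C$ is universally GC, and that there is an uncountable star. Then there are a Borel set $A$ and a deterministic sequence $\mathcal D_n\in\mathfrak C$ such that every estimator satisfies $\limsup_n\mathbf E\|\hat p_n-P(A|\mathcal D_n)\|\ge1/112$ for some $P$.*

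For linear scores the failure occurs even without bins. Finitely many directions are covered by Corollary 3.1, so the following result is sharp.

**Proposition 3.2** (Proof in B.5)**.** *For every infinite set $\Theta$ of unit vectors in $\mathbb S=\mathbb R^d$, there are a Borel set $A$ and a deterministic sequence $\theta_n\in\Theta$ such that every estimator satisfies*
$$\limsup_n\mathbf E\|\hat p_n-P(A|\sigma(\langle\theta_n,\cdot\rangle))\|\ge1/32$$
*for some $P$.*

### 3.3 Conditioning on an Invariant σ-Algebra

Some σ-algebras are specified by the distinctions that they ignore. Call $\mathcal G$ *invariant* if it consists of all Borel sets that are unions of classes of some equivalence relation on $\mathbb S$. We make no measurability assumption on the relation.

For any $\mathcal G$, the guess $\frac14+\frac12\chi A$ is within $1/4$ of $P(A|\mathcal G)$. Indeed, with $g=\chi A-\frac12$ and $\Pi=E(\cdot|\mathcal G)$, the difference is $\frac12(2\Pi g-g)$. Since $2\Pi-\mathrm{id}$ is an isometry of $\mathcal L^2(P)$, this function has $\mathcal L^2(P)$-norm $1/4$.

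**Theorem 3.2** (Proof in B.6)**.** *Let $\mathcal G$ be invariant. If $\mathcal G$ is countably generated, then a plug-in estimator of $E(\cdot|\mathcal G)$ converges for every $P$ in the sense of Theorem 3.1(4). Otherwise there is a Borel set $A$ such that every estimator satisfies*
$$\limsup_n\mathbf E\|\hat p_n-P(A|\mathcal G)\|\ge1/4$$
*for some $P$.*

The best worst-case asymptotic error is therefore either $0$ or exactly $1/4$. The second case occurs whenever some probability measure is trivial on $\mathcal G$ and vanishes on its atoms. This includes the tail, exchangeable and shift-invariant σ-algebras on $\{0,1\}^{\mathbb N}$, and the sets invariant under an irrational rotation of the circle.

The invariance assumption cannot simply be dropped. The meagre and comeagre Borel subsets of $[0,1]$ form a σ-algebra that is not countably generated. Yet every $P$ lives on a meagre set, so $P(A|\mathcal G)=\chi A$ almost surely.

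## 4 Discussion

Uniform estimation of probabilities is a Glivenko–Cantelli problem on the sample space. Theorem 3.1 shows that uniform estimation of conditional probabilities is a Glivenko–Cantelli problem on its square.

The results concern consistency. Distribution-free rates are impossible in this generality, since ordinary regression is a special case (Györfi et al., 2002, Ch. 3). On $\mathbb R^d$ the lower bounds need distributions without a density, because a density can be estimated in total variation and this controls all conditional expectations at once. It would be useful to relate rates under regularity assumptions to the modulus of continuity in Lemma 2.2. We also leave open the characterization of arbitrary collections of σ-algebras, which need not be closed under omitting generators.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

**Claim.** If (S) fails, there is a nonatomic probability measure $Q'$ on $\mathbb S^2$ such that, for every $m$, almost every $m$-tuple of pairs forms a star.

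Let $Q$ and $(\mathcal D_j)$ violate (S). Pass to a subsequence along which $Q(\partial\mathcal D_j)\ge\epsilon>0$, the numbers $\delta_j:=\max_{C\in\mathcal D_j}Q(\partial C)$ are summable, and $\chi(\partial\mathcal D_j)$ converges weakly in $\mathcal L^2(Q)$ to some $g\ge0$. Then $Qg\ge\epsilon$, and we put $Q':=Q(\cdot\,|\,g>0)$.

For $p\in\partial\mathcal D_j$ let $C_j(p)$ be the first member of $\mathcal D_j$ that splits $p$. The set
$$\{(p,p'):p\in\partial\mathcal D_j,\ C_j(p)\text{ splits }p'\}$$
has $Q^2$-measure at most $\delta_j$. By the Borel–Cantelli lemma, almost every $(p,p')$ lies in only finitely many of these sets.

The characteristic functions of $(\partial\mathcal D_j)^m$ converge weakly to $g^{\otimes m}$, as one checks on product functions. Hence, for each $J$, the integral of $g^{\otimes m}$ over the complement of $\bigcup_{j\ge J}(\partial\mathcal D_j)^m$ is zero. So $(Q')^m$-almost every tuple lies in $(\partial\mathcal D_j)^m$ for infinitely many $j$.

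For almost every $(p_1,\dots,p_m)$ there is therefore a $j$ such that all $C_j(p_i)$ are defined and $C_j(p_i)$ splits no $p_{i'}$ with $i'\ne i$. These events form a subfamily of $\mathcal D_j$, so the pairs are distinct and form a star. The case $m=2$ shows that $Q'$ is nonatomic. This proves the claim.

We now use the theorem of Mycielski (1967). Given a nonatomic probability measure on a standard Borel space and, for each $m$, a set of $m$-tuples of full product measure, there is an uncountable set all of whose tuples of distinct elements lie in the given sets. With the claim, failure of (S) thus gives an uncountable star. This is the first assertion.

Suppose next that $\partial\mathfrak C$ is universally GC. Taking $Q=P\otimes\delta_{x_0}$ shows that $\mathcal C$ is $P$-GC, since the section of $\partial C$ at $x_0$ is $C$ or its complement. A finite star is shattered by $\partial\mathfrak C$, because $\mathfrak C$ is closed under subfamilies. If (S) failed, we would have $R_n(\partial\mathfrak C)=1/2$ almost surely under $Q'$, contrary to (R3).

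Conversely, suppose that $\mathcal C$ is universally GC and (S) holds. Fix $Q$, with marginals $Q_1,Q_2$, and a sequence $\mathcal D_j\in\mathfrak C$. Since
$$Q(\partial C\,\Delta\,\partial C')\le(Q_1+Q_2)(C\Delta C'),$$
the sets $\partial C$ have compact closure in the measure algebra of $Q$. Along a subsequence, $\{\partial C:C\in\mathcal D_j\}\cup\{\emptyset\}$ converges in the Hausdorff distance to a compact family. Let $V$ be the union of a countable dense subfamily of this limit.

Each member of the subfamily is approximated by subsets of $\partial\mathcal D_j$, so $Q(V\setminus\partial\mathcal D_j)\to0$. Also $\max_{C\in\mathcal D_j}Q(\partial C\setminus V)\to0$. Applying (S) to $Q(\cdot\,|V^c)$ gives $Q(\partial\mathcal D_j\setminus V)\to0$, which is trivial if $Q(V)=1$. Thus $\partial\mathfrak C$ is totally bounded for every $Q$. It is pointwise separable, so it is universally GC. ∎

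### A.2 Proof of Lemma 2.2

If the lemma fails, there are admissible $\mathcal D_j,\mathcal D_j'$ with $d_P(\mathcal D_j,\mathcal D_j')\to0$ whose conditional expectations stay a fixed distance apart. Since $\mathcal C$ is totally bounded, we may assume that both sequences converge in $d_P$ to a compact family in the measure algebra of $P$. Let $\mathcal H$ be the σ-algebra generated by Borel representatives of a countable dense subfamily of this limit. It suffices to show that $E(f|\mathcal D_j)\to E(f|\mathcal H)$, as the same argument applies to $\mathcal D_j'$.

We may assume that $\mathcal D_j$ is finite. Indeed, $E(f|\mathcal D_j)$ is measurable with respect to a countable subfamily. By martingale convergence and total boundedness, some finite subfamily is within $1/j$ of $\mathcal D_j$ both in $d_P$ and in conditional expectation.

Write $\Pi_j$ and $\Pi$ for conditioning on $\mathcal D_j$ and on $\mathcal H$. Every finite Boolean combination of generators of $\mathcal H$ is approximated by sets in $\sigma(\mathcal D_j)$. Hence $\Pi_j\Pi f\to\Pi f$ in $\mathcal L^2(P)$.

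It remains to show that $g_j:=\Pi_jh\to0$, where $h:=f-\Pi f$. Let $P_x$ be a regular conditional distribution given $\mathcal H$, and put
$$Q:=\int P_x\otimes P_x\,dP(x).$$
Both marginals of $Q$ equal $P$, and $Q(\partial H)=0$ for $H\in\mathcal H$. Therefore $Q(\partial C)\le2\inf_{H\in\mathcal H}P(C\Delta H)$, which tends to zero uniformly over $C\in\mathcal D_j$. By (S), $Q(\partial\mathcal D_j)\to0$.

Since $\Pi h=0$, we have $\int h(x)g_j(y)\,dQ=0$. Both $h$ and $g_j$ are bounded by one in absolute value, and $g_j(x)=g_j(y)$ outside $\partial\mathcal D_j$. Consequently
$$P(g_j^2)=P(hg_j)=\int h(x)\big(g_j(x)-g_j(y)\big)\,dQ(x,y)\le2Q(\partial\mathcal D_j)\to0.\qquad∎$$

### A.3 Proof of Lemma 2.3

Suppose first that $\mathcal C$ is not universally GC. By separability, the events of $\mathfrak C_0$ are not universally GC either, so they contain a σ-independent sequence $(C_j)$. Take an uncountable independent family of subsets of $\mathbb N$ (Jech, 2003, Lemma 7.7). Independence means that every intersection of finitely many distinct members, each possibly complemented, is nonempty. For each member $F$ choose a point $x_F$ with $\{j:x_F\in C_j\}=F$. These points form an uncountable set $V$, all of whose finite subsets are shattered by the $C_j$.

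Fix $x_0\in V$ and put $W:=\{(x,x_0):x\in V,\ x\ne x_0\}$. Form the units from distinct pairs and mark the first point of each switch. By shattering, some $C_j$ can serve as $B_I$. With $\mathcal D_I:=\{B_I\}$, both (U1) and (U2) hold.

Now suppose that $\mathcal C$ is universally GC, and let $W$ be an uncountable star. For a large $M$ choose distinct pairs $q_{ai}\in W_a$, $a\le N$, $i\le M$. By separability there is a family $\{C_{ai}\}\in\mathfrak C_0$ in which $C_{ai}$ splits $q_{ai}$ and none of the other chosen pairs.

For $i\ne j$, the function $\chi C_{ai}$ has a single value on the two points of $q_{bj}$. Colour $\{i<j\}$ by the list of these values for $(i,j)$ and $(j,i)$, over all $a,b$. The number of colours does not depend on $M$. By Ramsey's theorem there are $3Nr$ indices among which the value of $\chi C_{ai}$ on $q_{bj}$, $i\ne j$, depends only on $a$, $b$ and whether $i<j$.

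Divide these indices into consecutive triples and allot $r$ triples to each $a$. A triple $i<j<k$ allotted to $a$ defines a unit $u$ with anchor $q_{ai}$ and switch $q_{aj}$. Put $C_u:=C_{aj}$ and $C_u':=C_{ak}$. By homogeneity:

- On the four points of any other unit, $\chi C_u$ and $\chi C_u'$ equal one and the same constant.
- On the four points of $u$, $\chi C_u'$ is constant. The function $\chi C_u$ equals this constant on the anchor and at exactly one point of the switch.

Mark the other point of the switch. Then (U1) and (U2) hold for
$$\mathcal D_I:=\{C_u,C_u':u\in I\},\qquad B_I:=\bigcup_{u\in I}C_u\Delta C_u'.$$

Finally, let $I$ contain all units and let $\mathcal D_I$ be a chain. Its atoms are the successive layers of the chain. Only $C_u$ splits the switch of $u$, so the unmarked points of $u$ lie in a layer adjacent to $C_u$. The $C_u$ are distinct, and each layer is adjacent to at most two members of the chain. This gives (U3). ∎

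## B Proofs for Section 3

### B.1 Proof of Theorem 3.1: Sufficiency

Lemmas 2.1 and 2.2 give $1\Rightarrow2\Rightarrow3$, and $4\Rightarrow5$ is immediate. We show that 3 implies 4 and 6. Section B.2 shows that each of 5 and 6 implies 1.

Assume 3, and add the constant $1$ to $\mathcal F$. By (R3), $k_n\to\infty$ almost surely. Let $\mathcal H_k$ be the class of all Boolean combinations of at most $k$ events of $\mathcal C$. Each is a disjoint union of $2^k$ possibly empty intersections of $k$ members of $\mathcal C^\pm$. By (R1), $R_n(\mathcal H_k)\le k2^kR_n(\mathcal C^\pm)$.

Apply (R2) with $\delta=n^{-3}$ for each $k\le n$, and use the Borel–Cantelli lemma. Almost surely,
$$\eta_n:=\sup_{f\in\mathcal F,\ H\in\mathcal H_{k_n}}|(P_n-P)(f\chi H)|\le2R_n(\mathcal F)+\frac2{k_n}+o(1)\to0 .$$

Let $c_B\in[0,1]$ be the value of (1) on an atom $B$ of $\sigma(\hat{\mathcal D}_n)$. Even if $P_n(B)=0$,
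$$c_BP(B)-P(f\chi B)=(P_n-P)(f\chi B)-c_B(P_n-P)(B).$$
Sum the absolute values over $B$, grouping the atoms by sign for each of the two terms on the right. This gives
$$\|E_n(f|\hat{\mathcal D}_n)-E(f|\hat{\mathcal D}_n)\|\le4\eta_n$$
for all $f$ and $\mathcal D$.

Fix $\delta>0$ and cover $\mathcal C$ by $N$ subclasses of diameter at most $\delta$ in $\mathcal L^1(P)$. Every $\mathcal D$ has a subfamily of at most $N$ events within $d_P$-distance $\delta$. Once $k_n\ge2$, the distances $d_{P_n}$ and $d_P$ differ by at most $\eta_n$. So $k_n\ge\max(N,2)$ implies
$$\sup_{\mathcal D}d_P(\hat{\mathcal D}_n,\mathcal D)\le\delta+2\eta_n .$$
By 3, $\sup_{\mathcal D}\|E(f|\hat{\mathcal D}_n)-E(f|\mathcal D)\|\to0$ for each $f$. The convergence is uniform over $\mathcal F$, because $\mathcal F$ is totally bounded and conditioning is a contraction. All bounds depend on the sample only through the measurable quantities $k_n$ and $\eta_n$. This proves 4.

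For 6, take $\mathcal F=\{1,\chi A\}$ and note that $L(A|\mathcal D)=P(A)-P(\chi A\cdot P(A|\mathcal D))$. Estimate this by $P_n(A)-P_n(\chi A\cdot g_n)$, where $g_n:=E_n(\chi A|\hat{\mathcal D}_n)$. The function $g_n$ is a convex combination of characteristic functions of sets in $\mathcal H_{k_n}$. The error is therefore at most $2\eta_n+\|g_n-P(A|\mathcal D)\|$, which tends to zero uniformly. ∎

### B.2 Proof of Theorem 3.1: Necessity

Suppose that $\mathfrak C$ is not tame, and take $W$ from Lemma 2.3. Give $\mathbb S$ a Polish topology, with the same Borel sets, in which the countably many events of $\mathfrak C_0$ are clopen (Kechris, 1995, Sec. 13.A). Fix a complete compatible metric on $\mathbb S^2$. After deleting countably many pairs from $W$, every open set that meets $W$ contains infinitely many of its pairs. Choose a clopen set $A$ such that $A^c\times A$ meets $W$.

**The tree.** We build a tree whose nodes carry open sets that meet $W$. The root, at level $0$, carries $A^c\times A$. Given the finitely many nodes of level $l-1$, apply Lemma 2.3 with $r=l$ to the intersections of their open sets with $W$.

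Each unit $u$ formed in a node gives that node two children, $(u,0)$ and $(u,1)$. The child $(u,b)$ carries an open neighbourhood of $p_{ub}$, of diameter at most $1/l$, whose closure lies in the parent's set. We take it so small that, for every family $\mathcal D_I$ of this level, each coordinate stays within one atom of $\sigma(\mathcal D_I)$. Every infinite path then determines a limit pair, which lies in all open sets along the path.

**The distributions.** Let $\omega$ assign a bit $\omega_u$ to every unit. Generate a random path as follows. At level $l$, pick one of the $l$ units $u$ of the current node uniformly, toss a fair coin $\xi_l\in\{0,1\}$, and move to $(u,\omega_u\xi_l)$. Let $(x_0,x_1)$ be the limit pair and let $Y$ be a further fair coin. Define $P_\omega$ as the law of $S:=x_Y$. Then $\chi A(S)=Y$.

Fix a level $l$. For a unit $u$ of this level, let $w_u\le1/l$ be the probability that the path uses $u$, and put $w(I):=\sum_{u\in I}w_u$. Define
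$$\lambda(\cdot):=\Pr(S\in\cdot\,,\ \xi_l=0).$$
Then $\lambda\le P_\omega$. Neither $\lambda$ nor the weights $w_u$ depend on the bits of level $l$.

**Comparing two distributions.** Suppose that $\omega$ and $\omega'$ agree outside level $l$. Let $I$ be a set of units of level $l$ that all have $\omega_u=1$ and $\omega_u'=0$, and whose marked points all occupy the same coordinate of the switch.

Under $\omega'$ the path never visits a switch of $I$. By (U1) and (U2), $x_0$ and $x_1$ lie in the same atom of $\sigma(\mathcal D_I)$. Hence $P_{\omega'}(A|\mathcal D_I)=1/2$ and $L_{\omega'}(A|\mathcal D_I)=1/4$.

Under $\omega$ the set $B_I$ has probability $w(I)/4$, and $Y$ is constant on it. So
$$L_{\omega'}(A|\mathcal D_I)-L_\omega(A|\mathcal D_I)\ge w(I)/16.\tag{3}$$
For an atom $B$ outside $B_I$, let $U(B)$ be the set of units whose anchor lies in $B$. By (U1) and (U2),
$$\lambda(B)=\frac{w(U(B))}2,\qquad P_\omega(B)\le w(U(B)),\qquad\Big|P_\omega(A\cap B)-\frac{P_\omega(B)}2\Big|=\frac{w(I\cap U(B))}8 .$$
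The last identity holds because the marked points missing from $B$ all have the same value of $Y$. Summing over the atoms gives
$$\int|P_\omega(A|\mathcal D_I)-P_{\omega'}(A|\mathcal D_I)|\,d\lambda\ge w(I)/16.\tag{4}$$

For a given sample, let $\mathrm{err}(\omega)$ be the supremum over $\mathfrak C_0$ of the estimation error under $P_\omega$, in either of the two estimation problems. Since $\lambda$ is dominated by both distributions, (3), (4) and the triangle inequality give
$$\mathrm{err}(\omega)+\mathrm{err}(\omega')\ge w(I)/16.\tag{5}$$

**Averaging.** Let the bits of $\omega$ be independent fair coins, and generate a sample from $n$ independent paths. Obtain $\omega'$ by tossing again the bits of those units of level $l$ that none of the paths used. Given the paths, the coins $Y$ and all other bits, these bits are still independent and fair. So $\omega'$ and $\omega$ have the same joint law with the sample.

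The unused units have total weight at least $1-n/l$. Each has $(\omega_u,\omega_u')=(1,0)$ with probability $1/4$. Divide the units with this pattern by the coordinate of their marked point, and let $I$ be the heavier group. The mean of $w(I)$ is at least $(1-n/l)/8$.

By (5), the mean of $\mathrm{err}(\omega)$ over $\omega$ and the sample is at least $(1-n/l)/256$. Letting $l\to\infty$ gives the bound $1/256$ for every $n$. The errors are bounded, so the reverse Fatou lemma yields one $\omega$ for which $\limsup_n\mathbf E\,\mathrm{err}(\omega)\ge1/256$. This proves (2) and its analogue for Bayes risks, so 5 and 6 both fail. ∎

### B.3 Proofs of Corollaries 3.1 and 3.2

**Corollary 3.1.** Approximating thresholds from above by rationals gives separability. The class $\mathcal C$ is universally GC by the classical Glivenko–Cantelli theorem.

For a pair $p$, the thresholds $t$ for which $\{T_i\le t\}$ splits $p$ form a half-open interval $J_i(p)$, possibly empty. Assign to $p$ a type, which records the indices $i$ with $J_i(p)\ne\emptyset$ and one rational number in each of these intervals. There are countably many types.

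Among finitely many pairs of one type, the nonempty intervals $J_i(p)$ share a point for each $i$. So the two that reach furthest to the left and to the right cover all the others. Hence at most $2d$ of the pairs can be split by an event that splits none of the others. A star therefore has at most $2d$ pairs of each type, and is countable. ∎

**Corollary 3.2.** For separability, approximate $\theta$ by rational $\theta_j$ and put $\rho_j:=|\theta_j-\theta|^{1/2}+1/j$. Replace each threshold $t$ by a rational $t_j\in[t+\rho_j,t+2\rho_j]$. Since $T_\theta(x)$ is locally Lipschitz in $\theta$, the sets $\{T_{\theta_j}\le t_j\}$ converge pointwise to $\{T_\theta\le t\}$.

By assumption, $(T_\theta,T_{\theta'})$ is a submersion near some point, so its image contains an open rectangle. For every $t$ in an interval we can thus choose $x_t,y_t$ with
$$T_\theta(x_t)=T_\theta(y_t)=t,\qquad T_{\theta'}(x_t)\ne T_{\theta'}(y_t).$$
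Take finitely many distinct values of $t$. The analytic functions $\eta\mapsto T_\eta(x_t)-T_\eta(y_t)$ are not identically zero, and $\Theta$ is connected. So there are parameters $\eta$ arbitrarily close to $\theta$ at which none of them vanishes. For such $\eta$ close enough to $\theta$, the intervals between $T_\eta(x_t)$ and $T_\eta(y_t)$ are nondegenerate and disjoint. One threshold in each interval gives the required family. The pairs $(x_t,y_t)$ form an uncountable star. ∎

### B.4 Proof of Proposition 3.1

Use the construction of B.2, now with (U3). Let $l=4n$, let $I$ be the set of all units of level $l$, and put $\mathcal D_n:=\mathcal D_I$. An atom $B$ with $\lambda(B)>0$ contains the anchors of at most two units $u,v$, say with $w_u\ge w_v$. Put $t:=w_v/w_u\in[0,1]$, with $t:=0$ if there is only one unit. Then
$$P_\omega(A|B)-\frac12=\frac{\pm\omega_u\pm t\omega_v}{8(1+t)-2(\omega_u+t\omega_v)},$$
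where the signs are determined by the marked points. Flipping $\omega_u$ changes this quantity by
$$\frac1{6+8t},\qquad\frac16-\frac t{8+6t},\qquad\text{or}\qquad\frac{1-t}{6+6t}+\frac t{8+6t}.$$
The three cases are $\omega_v=0$, $\omega_v=1$ with equal signs, and $\omega_v=1$ with opposite signs. Each expression is at least $1/14$.

If no sample path used $u$, then $\omega_u$ is a fair coin given the sample and all other bits. The conditional mean of $\int_B|\hat p_n-P_\omega(A|B)|\,d\lambda$ is then at least $\lambda(B)/28$. The atoms whose heavier unit was used have total $\lambda$-mass at most $n/l=1/4$, while $\lambda$ has mass $1/2$. The mean error is thus at least $1/112$ for every $n$. The reverse Fatou lemma finishes the proof. ∎

### B.5 Proof of Proposition 3.2

Choose $\vartheta_l\in\Theta$ converging to a unit vector $\theta$, with $\vartheta_l\ne\theta$ and $\langle\vartheta_l,\theta\rangle>0$. Countably many proper subspaces do not cover $\theta^\perp$, so there is $v\perp\theta$ with $\langle\vartheta_l,v\rangle\ne0$ for all $l$. The numbers $\alpha_l:=\langle\vartheta_l,v\rangle/\langle\vartheta_l,\theta\rangle$ are nonzero and tend to zero. Pass to a subsequence with $\sum_{j>l}3j|\alpha_j|<|\alpha_l|$ for all $l$. A sum $\sum_l\alpha_lz_l$ with $z_l\in\{0,\dots,3l-1\}$ then determines its digits $z_l$.

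Let $U_l$ be uniform on $\{0,\dots,l-1\}$ and let $\xi_l$ and $Y$ be fair coins, all independent. Given bits $\omega(l,u)$, let $P_\omega$ be the law of
$$S:=\Big(\sum_l\alpha_lZ_l\Big)\theta+Yv,\qquad Z_l:=3U_l+\omega(l,U_l)\xi_l .$$
With $A:=\{x:\langle v,x\rangle\ne0\}$ we have $\chi A(S)=Y$.

Observing $\langle\vartheta_l,S\rangle$ amounts to observing $Z_l+Y$ and all $Z_j$ with $j\ne l$. Consider the event $\{\xi_l=0,Y=1\}$. It has probability $1/4$, and the law of $S$ on it does not involve the bits of level $l$. On this event the conditional probability of $A$ equals $1$ if $\omega(l,U_l)=0$, and $1/2$ otherwise.

Let the bits be independent fair coins. A sample of size $n$ leaves at least $l-n$ bits of level $l$ unused. So the mean error for the direction $\vartheta_l$ is at least $\frac14\cdot\frac14(1-n/l)$. Take $\theta_n:=\vartheta_{2n}$ and apply the reverse Fatou lemma. ∎

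### B.6 Proof of Theorem 3.2

A countably generated σ-algebra has the form $\sigma(T)$ for a real Borel function $T$. Corollary 3.1 and Theorem 3.1 give the first assertion.

For the second, suppose that every Borel set $A$ has an estimator whose mean error has upper limit below $1/4$ for each $P$. We show that $\mathcal G$ is countably generated. For a given $A$ put $a_n(P):=\mathbf E\|\hat p_n-\chi A\|$. By the triangle inequality,
$$\begin{aligned}P(A|\mathcal G)=\chi A&\ \Longrightarrow\ \limsup_na_n(P)<1/4,\\ P(A|\mathcal G)=1/2&\ \Longrightarrow\ \liminf_na_n(P)>1/4.\end{aligned}\tag{6}$$

**Reduction to tail equivalence.** Write $x\approx y$ if no set in $\mathcal G$ separates $x$ and $y$. Since $\mathcal G$ is invariant, it consists of all $\approx$-invariant Borel sets.

For $x\notin A$ and $y\in A$, (6) shows that $x\approx y$ holds exactly when $\liminf_na_n(\frac12\delta_x+\frac12\delta_y)>1/4$. This is a Borel condition on $(x,y)$. Countably many rectangles $A^c\times A$ cover the complement of the diagonal, so $\approx$ is a Borel equivalence relation.

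Let $K:=\{0,1\}^{\mathbb N}$, and write $z\,E_0\,z'$ if $z$ and $z'$ differ in finitely many coordinates. By Harrington, Kechris and Louveau (1990), one of the following holds.

- There is a real Borel function $T$ with $x\approx y\iff T(x)=T(y)$.
- There is a continuous injection $\phi:K\to\mathbb S$ with $z\,E_0\,z'\iff\phi(z)\approx\phi(z')$.

In the first case $\mathcal G=\sigma(T)$. Indeed, for $G\in\mathcal G$ the analytic sets $T(G)$ and $T(G^c)$ are disjoint, and hence separated by a Borel set. It remains to exclude the second case.

Put $K_1:=\{z:z_1=1\}$ and $A:=\phi(K_1)$. Let $\mathcal M$ be the weakly compact set of probability measures $\mu$ on $K$ with $\mu(K_1)=1/2$. Write $P_\mu$ for the image of $\mu$ under $\phi$.

**Making the estimator continuous.** We need the following fact.

> (∗) If $D\subseteq K^m$ is a dense $G_\delta$, then $\{\mu:\mu^m(D)=1\}$ is a dense $G_\delta$, both in $\mathcal M$ and in the space of all probability measures on $K$.

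To see this, let $O$ be dense and open. The set $\{\mu:\mu^m(O)>1-\epsilon\}$ is open. Any $\mu$ can be approximated by a uniform measure on $N$ points with $N$ large, half of them in $K_1$ if $\mu\in\mathcal M$. After a small perturbation, all $m$-tuples of these points with distinct indices lie in $O$, so $O$ has product measure at least $1-m^2/N$. The open set is therefore dense, and Baire's theorem gives (∗).

We have $a_n(P_\mu)=\int h_n\,d\mu^{n+1}$ for a bounded Borel function $h_n$. The restriction of $h_n$ to some dense $G_\delta$ set $D_n$ is continuous (Kechris, 1995, Thm. 8.38). By (∗),
$$\mathcal M_0:=\{\mu\in\mathcal M:\mu^{n+1}(D_n)=1\text{ for all }n\}$$
is a dense $G_\delta$. Weak convergence of measures concentrated on $D_n$ implies weak convergence on $D_n$. So each map $\mu\mapsto a_n(P_\mu)$ is continuous on $\mathcal M_0$.

**On a dense set, $P_\mu(A|\mathcal G)=1/2$.** Take $\mu\in\mathcal M$ and $j\ge1$, and let $\rho$ be the law of the first $j$ coordinates. For all words $s_0,\dots,s_n$ of length $j$, the set
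$$\{(z^0,\dots,z^n):(s_0z^0,\dots,s_nz^n)\in D_n\}$$
is a dense $G_\delta$. By (∗), there is a law $\nu$ for the remaining coordinates such that $\rho\otimes\nu\in\mathcal M_0$. Under $\rho\otimes\nu$, every $E_0$-invariant Borel set is independent of $K_1$. Hence $P_{\rho\otimes\nu}(A|\mathcal G)=1/2$. These measures converge to $\mu$ as $j\to\infty$.

By (6), for every $N$ the set of $\mu\in\mathcal M_0$ with $a_n(P_\mu)>1/4$ for some $n\ge N$ is dense. It is also relatively open. Therefore
$$a_n(P_\mu)>1/4\text{ infinitely often, for a comeagre set of }\mu\in\mathcal M.\tag{7}$$

**On a comeagre set, $P_\mu(A|\mathcal G)=\chi A$.** For each $j$, consider the measures $\mu\in\mathcal M$ for which some clopen set $H_j$, not depending on the first $j$ coordinates, satisfies $\mu(H_j\Delta K_1)<2^{-j}$. They form an open set. It is dense, because it contains every measure in $\mathcal M$ supported on finitely many pairwise $E_0$-inequivalent points.

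If $\mu$ lies in all these sets, then $H:=\limsup_jH_j$ is $E_0$-invariant and $\mu(H\Delta K_1)=0$. The $\approx$-saturations of $\phi(H)$ and $\phi(H^c)$ are disjoint invariant analytic sets. Such sets are separated by an invariant Borel set (Kechris, 1995, Ex. 14.14). So $A$ agrees $P_\mu$-almost surely with a member of $\mathcal G$.

By (6), $\limsup_na_n(P_\mu)<1/4$ for a comeagre set of $\mu\in\mathcal M$. This contradicts (7) and excludes the second case. ∎
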